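\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\TV}{TV}
\newcommand{\BFz}{\mathbf{z}}
\newcommand{\BFY}{\mathbf{Y}}
\newcommand{\BFC}{\mathbf{C}}
\newcommand{\bchi}{\boldsymbol{\chi}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\title{The Price of Weight-Invariant Designs\\ under Linear Network Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the interference weights on a network are unknown, Jiang and Wang estimate the total treatment effect with a \emph{weight-invariant design}, which gives the same treatment correlation to every edge. They bound its variance by $O(d^3/(np(1-p)))$, where $d$ is the maximum degree, $n$ is the number of units and $p$ is the treatment probability. We determine how far this approach can be improved in the linear model with bounded outcomes. Consider a geometric network of fixed dimension $D$: edges are short, the density is nearly uniform, and nearby units form cliques. If $np(1-p)\ge d^3$, then the minimax mean squared error over \emph{all} weight-invariant designs and \emph{all} estimators is of order $1/(np(1-p))$ times
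\[
d^{3/2}\quad(D=1),\qquad d^2/\log d\quad(D=2),\qquad d^2\quad(D\ge3).
\]
Without invariance the factor is $d$ in every dimension. The three rates reflect the recurrence or transience of random walk. We prove a general lower bound in terms of a Green function, and we construct a clustering that attains it on geometric networks. We also show that the algorithm of Jiang and Wang, with clusters of bounded size, has variance $O(d^2/(np(1-p)))$ on every connected undirected network. It is therefore rate-optimal among weight-invariant designs for $D\ge3$, and also for $D=2$ if their estimator is kept.
\end{abstract}

\section{Introduction}

Experiments on social platforms and marketplaces are often run to learn the total treatment effect (TTE), the change in the average outcome when everyone is treated instead of no one. If units affect their neighbors, a comparison of treated and control units misses part of this effect. Cluster-based randomization recovers the spillover along edges inside clusters, but it loses the spillover along edges that are cut.

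\citet{jiang} remove this bias with a mixed design. Some clusters are randomized as a whole and the others unit by unit. The difference between the two arms estimates the spillover inside clusters, and it is then scaled up by a factor $\rho$. For a fixed clustering, the correct $\rho$ depends on the interference weights. For unknown weights they draw the clustering at random, so that every edge is left uncut with the same probability $1/\rho$. They call such a design \emph{weight-invariant}. Its appeal is that a single constant corrects the bias for all weights at once.

The cost of this property has not been determined. Write $\sigma^2=p(1-p)$. \citet{jiang} prove that their weight-invariant algorithm has variance $O(d^3/(n\sigma^2))$. Their lower bound, which concerns their own estimator, is $\Omega(d^{3/2}/(n\sigma^2))$. In simulations on random geometric graphs they observe a large variance, and they suggest that better clustering algorithms could reduce it substantially. This is plausible, since geometric networks are easy to cluster.

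We show that the obstacle is the invariance itself. If two nearby groups of units form a clique and all correlations in that clique are equal, then the two groups must be treated in almost the same proportion. The local treatment rate therefore varies slowly across the network, and a slowly varying baseline can imitate its effect. How well it can do so depends on how often a random walk returns to its starting point. Table~\ref{tab} gives the resulting rates.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Design & Estimator & $D=1$ & $D=2$ & $D\ge3$\\
\midrule
any & any & $d$ & $d$ & $d$\\
any weight-invariant design & any & $d^{3/2}$ & $d^2/\log d$ & $d^2$\\
any weight-invariant mixed design & mixed estimator & $d^{3/2}$ & $d^2$ & $d^2$\\
\bottomrule
\end{tabular}
\caption{Order of the optimal worst-case mean squared error, multiplied by $n\sigma^2$, on a connected $D$-dimensional network (Definition~\ref{def:geo}) with $d\ge2$ and $n\sigma^2\ge d^3$. Outcomes are linear and bounded. Every entry is both an upper and a lower bound.}
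\label{tab}
\end{table}

The paper is organized as follows. Section~\ref{sec:setup} gives the model and states the main theorem. The theorem also covers designs that are invariant only up to a tolerance, and so it interpolates between the first two rows of the table. Section~\ref{sec:lower} gives lower bounds that hold for every estimator, including biased and nonlinear ones. For $D\ne2$ the same rates hold even if the weights are revealed to the analyst. Section~\ref{sec:upper} constructs a matching design and an unbiased estimator. In the plane, the design uses clusters of about $\log d$ different sizes at once. Section~\ref{sec:mixed} returns to the estimator and algorithm of \citet{jiang}. We improve their bound from $d^3$ to $d^2$. We then show that, with their estimator, no weight-invariant clustering has a better rate in the plane, and we extend the lower bounds to their random geometric graphs when the expected degree is large.

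\section{Related Works}

Mixed designs were introduced by \citet{saveski} and \citet{pouget} to test for interference, and \citet{jiang} turned them into a tool for estimation. Their randomized clustering builds on graph cluster randomization \citep{ugander13,ugander23}. The same linear model can be analyzed with the pseudo-inverse estimator \citep{cortez,eichhorn}. The conflict graph design of \citet{kandiros24} needs no linearity. Its variance is of the order of the largest eigenvalue of the two-hop graph divided by $n$. This is $O(d^2/n)$ in general and $O(d/n)$ on geometric networks. Thus the attainability of these two rates by \emph{some} design is known. Our contribution concerns what is possible under weight invariance.

Several recent papers prove lower bounds over all estimators. \citet{kandiros26} develop Le Cam's method for design-based inference and bound the minimax risk under arbitrary neighborhood interference. See also \citet{karwa} and, for cluster designs, \citet{viviano}. We use the same testing framework. However, a bound valid for unrestricted designs cannot exceed order $d/(n\sigma^2)$ on our networks, so it cannot detect the loss studied here.

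Two other lines of work contain related ideas. \citet{borusyak} optimize the design and a recentered instrument when exposure weights are known. Their worst-case approximate variance is governed by the spectrum of the exposure covariance, and their instrument whitens the exposure. Our planar estimator can be read as a local form of whitening that stays unbiased for unknown weights. In spatial statistics, it is well understood that a smooth covariate is hard to separate from a spatial confounder \citep{paciorek,datta}. Here smoothness is not assumed. It is forced by a constraint on the design. We are not aware of earlier lower bounds that exploit weight invariance.

\section{Problem Setup}\label{sec:setup}

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters $D$, $\kappa$ and $q$ introduced below. They never depend on $n$, $d$, $p$ or $\delta$.

\subsection{Model}

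Let $G(V,E)$ be a known undirected network with $n$ units, neighborhoods $\mathcal N_i$ and maximum degree $d\ge1$. We use the model of \citet{jiang}, with the range of the outcomes normalized.

\begin{assumption}\label{ass}
For all $i\in V$ and $\BFz\in\{0,1\}^n$,
\[
Y_i(\BFz)=\alpha_i+\beta_iz_i+\gamma\sum_{j\in\mathcal N_i}v_{ij}z_j\in[1,2],
\]
where $\sum_j|v_{ij}|\le1$ for each $i$ and $\sum_{i,j}v_{ij}\ge0$. All coefficients are fixed and unknown, and $v_{ij}$ may differ from $v_{ji}$.
\end{assumption}

Assumption~\ref{ass} is in force throughout, and ``worst case'' refers to all outcomes that satisfy it. Put $\theta_{ii}=\beta_i$, $\theta_{ij}=\gamma v_{ij}$ for $j\in\mathcal N_i$, and $\theta_{ij}=0$ otherwise. The TTE is $\tau=n^{-1}\sum_{i,j}\theta_{ij}$. Since $\max Y_i-\min Y_i=\sum_j|\theta_{ij}|$, we have
\begin{equation}\label{eq:row}
\sum_j|\theta_{ij}|\le1\qquad\text{for all }i.
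\end{equation}

A \emph{design} is a distribution of $\BFz$ with $P(z_i=1)=p\in(0,1)$ for all $i$, together with any auxiliary random variables used to generate it. An \emph{estimator} is any measurable function of $\BFz$, the auxiliary variables and the observed vector $\BFY=(Y_i(\BFz))_{i\in V}$.

\subsection{Mixed Designs and Weight Invariance}

\begin{definition}[Mixed Design and Estimator, \citealp{jiang}]
Fix $q\in(0,1)$. Draw a partition $\BFC$ of $V$, and let $c(i)$ be the cluster of unit $i$. Independently for each cluster $C$, draw independent coins $W_C\sim\mathrm{Bernoulli}(q)$ and $Z_C\sim\mathrm{Bernoulli}(p)$. If $W_C=1$, all units of $C$ receive $Z_C$. Otherwise they receive independent $\mathrm{Bernoulli}(p)$ treatments. The mixed estimator is
\[
\hat\tau_m=\frac1n\sum_iT_iY_i,\qquad
T_i=\left(\rho\frac{W_{c(i)}}{q}+(1-\rho)\frac{1-W_{c(i)}}{1-q}\right)\frac{z_i-p}{\sigma^2}.
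\]
The clustering is weight-invariant if $P(c(i)=c(j))=1/\rho$ for every edge $ij$.
\end{definition}

Taking expectations over the coins gives
\begin{equation}\label{eq:condmean}
\E[\hat\tau_m\mid\BFC]=\frac1n\sum_i\beta_i+\frac\rho n\sum_i\sum_{j\in\mathcal N_i}\theta_{ij}\mathbf 1\{c(i)=c(j)\},
\end{equation}
so weight invariance makes $\hat\tau_m$ unbiased. In a mixed design, $\corr(z_i,z_j)=qP(c(i)=c(j))$ for $i\ne j$. This suggests a definition that applies to arbitrary designs.

\begin{definition}[Invariant Design]
Let $\delta\in[0,1]$. A design is $\delta$-invariant if there is $c\in[-1,1]$ with $|\corr(z_i,z_j)-c|\le\delta$ for every edge $ij$. It is weight-invariant if it is $0$-invariant. We write
\[
R(\delta)=\inf_{\delta\text{-invariant designs}}\ \inf_{\hat\tau}\ \sup_{Y}\ \E(\hat\tau-\tau)^2 .
\]
\end{definition}

Every design is $1$-invariant, so $R(1)$ is the minimax risk without the constraint.

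\subsection{Geometric Networks}

\begin{definition}[Skeleton]
A skeleton of $G$ with block size $s$ is a graph $H$ on $N$ vertices, together with disjoint cliques $B_x\subset V$ of size $s$ indexed by those vertices, such that $B_x\cup B_y$ is a clique whenever $xy$ is an edge of $H$. Its coverage is $\nu=sN/n$.
\end{definition}

\begin{definition}[$D$-dimensional Network]\label{def:geo}
Fix integers $D,\kappa\ge1$. The network is $D$-dimensional if, for some $\ell\ge\kappa$, its units can be split into cells indexed by $\{0,\dots,\ell-1\}^D$ so that:
\begin{enumerate}
\item each cell has at most $\kappa d$ units, and the ends of each edge lie in cells whose indices differ by at most $\kappa$ in every coordinate;
\item each cell $x$ contains a set $B_x$ of size $\lceil d/\kappa\rceil$, and these sets form a skeleton whose graph is the nearest-neighbor grid.
\end{enumerate}
\end{definition}

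The basic example is the set of integer points of a large cube, joined whenever their distance is at most a given radius. Tori are covered by folding each coordinate. In particular, a long $(d,1)$-cycle network of \citet{jiang} is one-dimensional. Random geometric graphs are treated in Corollary~\ref{cor:rgg}. For $m\ge1$ define
\[
\Phi_1(m)=\sqrt m,\qquad\Phi_2(m)=1+\log m,\qquad\Phi_D(m)=1\quad(D\ge3).
\]

\begin{theorem}\label{thm:main}
Let $G$ be $D$-dimensional, let $\delta\in[0,1]$, and put $m=\min\{d,1/\delta\}$. If $D=2$, assume $n\sigma^2\ge dm^2$. Then
\[
R(\delta)=\Theta\left(\min\left\{1,\ \frac{dm}{\Phi_D(m)\,n\sigma^2}\right\}\right).
\]
\end{theorem}

Weight invariance is the case $m=d$. The theorem shows that a tolerance of $1/d$ in the correlations brings no gain in rate. It follows from the results of the next two sections, which are combined in Appendix~\ref{apx:main}.

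\section{Lower Bounds for All Estimators}\label{sec:lower}

Given a skeleton, let $h_x=s^{-1}\sum_{j\in B_x}(z_j-p)$ be the centered treatment rate of block $x$. Clearly $|h_x|\le1$ and $\E h_x^2\le\sigma^2$. Invariance forces neighboring rates to be close.

\begin{lemma}\label{lem:smooth}
Let $m_s=\min\{s,1/\delta\}$. Under a $\delta$-invariant design, $\E(h_x-h_y)^2\le8\sigma^2/m_s$ for every edge $xy$ of the skeleton.
\end{lemma}

\begin{proof}
Let $a_i=1/s$ on $B_x$, $a_i=-1/s$ on $B_y$, and $a_i=0$ elsewhere. Since $\sum_ia_i=0$, we may subtract $c$ from every correlation. Since $B_x\cup B_y$ is a clique,
\[
\frac{\E(h_x-h_y)^2}{\sigma^2}=\sum_{i,j}a_ia_j\big(\corr(z_i,z_j)-c\big)\le(1-c)\|a\|_2^2+\delta\|a\|_1^2\le\frac4s+4\delta.\qedhere
\]
\end{proof}

Let $L$ be the Laplacian of $H$, and let $\Delta\ge1$ be an upper bound on its degrees. Define
\[
\mathcal G_H(m)=\frac1N\operatorname{tr}\left[\left(\frac L\Delta+\frac Im\right)^{-1}\right].
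\]
This is an averaged Green function. Start a random walk at a uniform vertex of $H$, let it cross each incident edge at rate $1/\Delta$, and kill it at rate $1/m$. Then $\mathcal G_H(m)$ is the expected time it spends at its starting point.

\begin{theorem}\label{thm:green}
Let $G$ be any network and let $H$ be any skeleton of $G$. Then
\[
R(\delta)\ge10^{-6}\,\nu^2\min\left\{\frac{m_s}{\mathcal G_H(m_s)\,N\sigma^2},\ \frac1{\sqrt{N\sigma^2}},\ 1\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:green}. Its idea is to build the baselines from a massive Gaussian free field $g$ on $H$. The information needed to detect a shift of this field is a Dirichlet energy, which Lemma~\ref{lem:smooth} controls. The variance of the field is the Green function. To keep outcomes bounded we use $\tanh g_x$ as the baseline. We then choose weights proportional to its derivative, so that the treatment acts, to first order, as a shift of $g$.

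If the blocks have size of order $d$ and cover a constant fraction of the units, the bound for $\delta=0$ and large $n$ has order $d^2/(\mathcal G_H(s)n\sigma^2)$. So a weight-invariant design can improve on the order $d^2$ only if the Green function of every such skeleton is large. On grids it behaves as in P\'olya's theorem.

\begin{lemma}\label{lem:grid}
If $H$ is a disjoint union of $D$-dimensional grids of side $\ell$ and $\Delta=2D$, then $\mathcal G_H(m)\le m\ell^{-D}+O(\Phi_D(m))$ for all $m\ge1$.
\end{lemma}

The proof is in Appendix~\ref{apx:grid}. The next theorem shows that the loss comes from the design and persists when the weights are known. It needs no condition on $n$, but it is weaker in the plane.

\begin{theorem}\label{thm:known}
Let $G$ be $D$-dimensional and $m=\min\{d,1/\delta\}$. Fix the weights $v_{ij}=1/s$ for distinct $i,j$ in a common block $B_x$, and $v_{ij}=0$ otherwise. For these known weights, every $\delta$-invariant design and every estimator have worst-case mean squared error
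\[
\Omega\left(\min\left\{1,\ \frac{dm}{\tilde\Phi_D(m)\,n\sigma^2}\right\}\right),
\]
where $\tilde\Phi_D=\Phi_D$ for $D\ne2$ and $\tilde\Phi_2=\Phi_2^3$.
\end{theorem}

The proof is in Appendix~\ref{apx:known}.

\section{An Optimal Invariant Design}\label{sec:upper}

In this section $G$ is $D$-dimensional, its cells are given, and $m=\min\{d,1/\delta\}$.

\subsection{The Clustering}

Let $\Lambda$ be the power of two in $(\ell/(2\kappa),\ell/\kappa]$. Give unit $i$ the position $u_i\in[0,\Lambda)^D$ equal to $\Lambda/\ell$ times the index of its cell. Then $\|u_i-u_j\|_\infty\le1$ on every edge. For a power of two $r\le\Lambda$, an \emph{$r$-cube} is a set $r(a+[0,1)^D)\subset[0,\Lambda)^D$ with $a\in\mathbb Z^D$. We identify it with the units that it contains. A $1$-cube contains between $1$ and $(2\kappa)^D$ cells, so every $r$-cube contains $\Theta(dr^D)$ units.

Let $r_*$ be the largest power of $8$ not exceeding $\min\{\sqrt m,\Lambda\}$. We use the set of scales
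\[
\mathcal R=\{r_*\}\quad(D=1),\qquad\mathcal R=\{1,8,64,\dots,r_*\}\quad(D=2),\qquad\mathcal R=\{1\}\quad(D\ge3).
\]
Put $J=|\mathcal R|$, $b_r=r/(4D\sqrt{Jm})$ and $b=\sum_{r\in\mathcal R}b_r$. Note that $b\le1/2$.

A randomly shifted grid of side $r$ cuts edges with probabilities that differ by order $1/r$. Letting clusters overlap in space reduces this to $1/r^2$. We use the Hann window from signal processing:
\[
w(u)=\frac{1+\cos(2\pi u/3)}{3}\,\mathbf 1\{|u|\le3/2\},\qquad w_a(u)=\prod_{k=1}^Dw(u_k-a_k)\quad(a\in\mathbb Z^D,\ u\in\mathbb R^D).
\]
Summing over three equally spaced angles gives, for real $u$,
\[
\sum_{a\in\mathbb Z}w(u-a)=1,\qquad\sum_{a\in\mathbb Z}w(u-a)^2=\frac12,\qquad\sum_{a\in\mathbb Z}w'(u-a)^2=\frac{2\pi^2}{27}<1.
\]
Hence the vector $\mathbf w(u)=(w_a(u))_{a\in\mathbb Z^D}$ satisfies
\begin{equation}\label{eq:window}
\|\mathbf w(u)\|_1=1,\qquad\|\mathbf w(u)\|_2^2=2^{-D},\qquad\|\mathbf w(u)-\mathbf w(u')\|_2\le D\|u-u'\|_\infty .
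\end{equation}
Define the \emph{deficit} of an edge $e=ij$ by
\begin{equation}\label{eq:deficit}
f_e=\frac12\sum_{r\in\mathcal R}b_r^2\,\|\mathbf w(u_i/r)-\mathbf w(u_j/r)\|_2^2\ \le\ \sum_{r\in\mathcal R}\frac{b_r^2D^2}{2r^2}=\frac1{32m}.
\end{equation}

\begin{algorithm}[Window Clustering]\label{alg}\leavevmode
\begin{enumerate}
\item Independently, each unit $i$ takes the label $(r,a)\in\mathcal R\times\mathbb Z^D$ with probability $b_rw_a(u_i/r)$. It stays free with probability $1-b$. The units with label $(r,a)$ form the cluster $C_{r,a}$.
\item If $m=d$, propose each edge independently with probability $1/(4d)$. Call an edge isolated if it is proposed and no other edge sharing an end with it is proposed. Let $\pi_e$ be the probability that $e$ is isolated. An isolated edge $e$ with two free ends becomes a cluster with probability $f_e/((1-b)^2\pi_e)$, using an independent coin.
\item Every remaining unit becomes a singleton cluster.
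\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
The mixed design with Algorithm~\ref{alg} is $\delta$-invariant. If $m=d$, the clustering is exactly weight-invariant, with $1/\rho=2^{-D}\sum_rb_r^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:window}, the ends of $e=ij$ take the same label with probability
\[
\sum_rb_r^2\langle\mathbf w(u_i/r),\mathbf w(u_j/r)\rangle=2^{-D}\sum_rb_r^2-f_e.
\]
If $m<d$, then $0\le f_e\le1/m=\delta$, and we are done. Suppose $m=d$. A union bound gives $\pi_e\ge1/(8d)$, so by \eqref{eq:deficit} the acceptance probability in Step 2 is at most one. Isolated edges are disjoint, so the output is a partition. Step 2 adds exactly $f_e$ to the probability that $e$ is uncut.
\end{proof}

\subsection{Analysis of Bias and Variance}

Let $A_{r,a}$ be the set of units with positions in $r(a+[-3,3)^D)$. Since edges have length at most $1\le r$,
\begin{equation}\label{eq:contain}
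w_a(u_j/r)>0\quad\Longrightarrow\quad\{j\}\cup\mathcal N_j\subset A_{r,a}.
\end{equation}
We only use pairs $(r,a)$ with $A_{r,a}\ne\emptyset$. We toss the coins $W_{r,a},Z_{r,a}$ for each such pair, even if $C_{r,a}$ is empty.

Define a vector $\bchi_{r,a}\in\mathbb R^n$ that equals $1$ on $A_{r,a}$. If $r$ is the largest scale in $\mathcal R$, it is zero elsewhere. Otherwise, for each $8r$-cube $P$, it equals $-|P\cap A_{r,a}|/|P\setminus A_{r,a}|$ on $P\setminus A_{r,a}$. The set $P\setminus A_{r,a}$ contains a whole $r$-cube, so these entries are well defined and are $O(1)$. The negative entries occur only for $D=2$, where they act as a local control group.

\begin{definition}[The Window Estimator]
Under the mixed design with Algorithm~\ref{alg}, let
\[
\hat\tau_w=\frac1n\sum_{r\in\mathcal R}\frac1{Jb_r}\sum_aS_{r,a}\langle\bchi_{r,a},\BFY\rangle,\qquad S_{r,a}=\frac{W_{r,a}(Z_{r,a}-p)}{q\sigma^2}.
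\]
\end{definition}

\begin{theorem}\label{thm:upper}
On a $D$-dimensional network, $\hat\tau_w$ is unbiased. If $n\ge dm/\Phi_D(m)$, then
\[
\Var(\hat\tau_w)=O\left(\frac{dm}{\Phi_D(m)\,n\sigma^2}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{apx:upper}. The logarithmic gain in the plane comes from the control groups. They make the vectors $\bchi_{r,a}$ of different scales orthogonal, so a bounded baseline cannot disturb all scales at once.

\section{The Mixed Estimator under Unknown Interference}\label{sec:mixed}

We first recall the clustering of \citet[Algorithm~2]{jiang}. It starts from a partition $E=E_1\cup\dots\cup E_K$ that is \emph{proper}: each part $E_k$ contains every edge between its vertices $V(E_k)$. Single edges are one valid choice. Let $M_{kl}=\mathbf 1\{V(E_k)\cap V(E_l)\ne\emptyset\}$, and let $\lambda^*$ and $\boldsymbol\omega>0$ be the Perron eigenvalue and eigenvector of $M$. Part $k$ receives an independent exponential clock of rate $\omega_k$. The set $V(E_k)$ becomes a cluster if its clock is the first among all $l$ with $M_{kl}=1$. Other units are singletons. Each part is selected with probability $\omega_k/(M\boldsymbol\omega)_k=1/\lambda^*$, so the clustering is weight-invariant with $\rho=\lambda^*$.

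\begin{theorem}\label{thm:jw}
Let $G$ be any connected network, and take a proper partition with $|V(E_k)|\le\bar V$ for all $k$. With this clustering, $\Var(\hat\tau_m)=O(\bar V^3d^2/(n\sigma^2))$.
\end{theorem}

For bounded $\bar V$, this improves the bound of \citet{jiang} by a factor of $d$. The proof, in Appendix~\ref{apx:jw}, follows their variance decomposition but computes the covariances of the selection events exactly. By Theorem~\ref{thm:main}, the rate cannot be improved on three-dimensional networks with $n\sigma^2\ge d^2$ by any weight-invariant design and any estimator. For the mixed estimator, two dimensions suffice.

\begin{lemma}\label{lem:plane}
Suppose $G$ has a skeleton that is a disjoint union of $\ell\times\ell$ grids with $\ell^2\ge s$. For every weight-invariant clustering, the constant outcomes $Y_i\equiv1$ give
\[
\Var(\hat\tau_m)\ge\frac{\nu s^2}{16\,q\,n\sigma^2}.
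\]
\end{lemma}

\begin{proof}
Let $\Pi_{ij}=P(c(i)=c(j))$. For constant outcomes, the contributions of different clusters and of the two arms are centered and uncorrelated. Keeping only the cluster-based arm gives $\Var(\hat\tau_m)\ge\rho^2\sum_{i,j}\Pi_{ij}/(qn^2\sigma^2)$.

The matrix $\Pi$ is an average of block matrices of ones, so it is a Gram matrix with nonnegative entries. Let $\psi_x$ be the mean of its Gram vectors over $B_x$. Invariance gives $\|\psi_x\|^2=\zeta$ for every $x$, where $\zeta=1/\rho+(1-1/\rho)/s\in[1/\rho,1]$. It also gives $\|\psi_x-\psi_y\|^2=2(1-1/\rho)/s\le2/s$ for adjacent $x,y$. By the triangle inequality,
\[
\langle\psi_x,\psi_y\rangle=\zeta-\tfrac12\|\psi_x-\psi_y\|^2\ge\zeta-\operatorname{dist}_H(x,y)^2/s.
\]
This is at least $\zeta/2$ within distance $k=\sqrt{\zeta s/2}$. Each $x$ lies in a square subgrid with $\lfloor k/2\rfloor+1\le\ell$ vertices per side. So at least $k^2/4=\zeta s/8$ vertices are within distance $k$ of $x$. Therefore
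\[
\sum_{i,j}\Pi_{ij}\ge s^2\sum_{x,y}\langle\psi_x,\psi_y\rangle\ge\frac{Ns^3\zeta^2}{16}\ge\frac{\nu ns^2}{16\rho^2}.\qedhere
\]
\end{proof}

In the plane, then, any decrease in $\rho^2$ is offset by an increase in the size of the clusters.

\begin{theorem}\label{thm:mixed}
Let $G$ be connected and $D$-dimensional, with $n\sigma^2\ge d^2$. The smallest worst-case variance of $\hat\tau_m$ over all weight-invariant clusterings is $\Theta(d^{3/2}/(n\sigma^2))$ for $D=1$, and $\Theta(d^2/(n\sigma^2))$ for $D\ge2$.
\end{theorem}

The proof is in Appendix~\ref{apx:mixed}. Finally, we consider the test networks of \citet{jiang}. They place $n$ independent uniform points in $[0,\sqrt n]^2$, join points within distance $\sqrt{r_0/\pi}$, and may add long-range edges.

\begin{corollary}\label{cor:rgg}
Let $r_0\ge2$ and $n\sigma^2\ge r_0^3$. With probability at least $1-8r_0e^{-r_0/(64\pi)}$ over the points, the following hold whatever edges are added. First, $R(0)=\Omega(r_0^2/(n\sigma^2\log r_0))$. Second, under every weight-invariant clustering, the worst-case variance of $\hat\tau_m$ is $\Omega(r_0^2/(n\sigma^2))$.
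\end{corollary}

The proof is in Appendix~\ref{apx:rgg}. The corollary allows $r_0$ to be a large constant. It describes growth in the degree, and it gives no numerical information at the degrees $4$ and $16$ used in their simulations.

\section{Conclusions}

We determined the minimax cost of weight invariance for linear, bounded outcomes on large geometric networks. Relative to an unrestricted design, the mean squared error is larger by a factor of order $\sqrt d$ on the line, $d/\log d$ in the plane, and $d$ in higher dimensions. The algorithm of \citet{jiang} is better than its original analysis shows. In dimension two or more, no weight-invariant design improves on its $d^2$ rate by more than a logarithm. A larger gain requires letting the treatment correlation vary from edge to edge, and Theorem~\ref{thm:main} gives the gain for each tolerance.

Two questions remain open. We do not know the exact power of the logarithm in the plane when the weights are known or when $n\sigma^2<dm^2$. In both cases Theorems~\ref{thm:known} and~\ref{thm:upper} leave a gap of at most $O(\Phi_2(m)^2)$. We also do not know for which networks beyond grids the Green function bound of Theorem~\ref{thm:green} is attained.

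\begin{thebibliography}{99}
\bibitem[Borusyak et al.(2026)]{borusyak} K.~Borusyak, P.~Hull, and E.~Munro. Robust signal maximization in spillover experiments. arXiv:2607.18601, 2026.
\bibitem[Boucheron et al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cortez-Rodriguez et al.(2023)]{cortez} M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference}, 11, 2023.
\bibitem[Datta and Stein(2025)]{datta} A.~Datta and M.~L. Stein. Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.
\bibitem[Eichhorn et al.(2024)]{eichhorn} M.~Eichhorn, S.~Khan, J.~Ugander, and C.~L. Yu. Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979, 2024.
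\bibitem[Jiang and Wang(2023)]{jiang} Y.~Jiang and H.~Wang. Causal inference under network interference using a mixture of randomized experiments. arXiv:2309.00141, 2023. Version of November 2024.
\bibitem[Kandiros et al.(2024)]{kandiros24} V.~Kandiros, C.~Pipis, C.~Daskalakis, and C.~Harshaw. The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908, 2024.
\bibitem[Kandiros et al.(2026)]{kandiros26} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
\bibitem[Karwa and Airoldi(2026)]{karwa} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem[Paciorek(2010)]{paciorek} C.~J. Paciorek. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science}, 25, 2010.
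\bibitem[Pouget-Abadie et al.(2019)]{pouget} J.~Pouget-Abadie, G.~Saint-Jacques, M.~Saveski, W.~Duan, S.~Ghosh, Y.~Xu, and E.~M. Airoldi. Testing for arbitrary interference on experimentation platforms. \emph{Biometrika}, 106, 2019.
\bibitem[Saveski et al.(2017)]{saveski} M.~Saveski, J.~Pouget-Abadie, G.~Saint-Jacques, W.~Duan, S.~Ghosh, Y.~Xu, and E.~M. Airoldi. Detecting network effects: randomizing over randomized experiments. In \emph{KDD}, 2017.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Ugander et al.(2013)]{ugander13} J.~Ugander, B.~Karrer, L.~Backstrom, and J.~Kleinberg. Graph cluster randomization: network exposure to multiple universes. In \emph{KDD}, 2013.
\bibitem[Ugander and Yin(2023)]{ugander23} J.~Ugander and H.~Yin. Randomized graph cluster randomization. \emph{Journal of Causal Inference}, 11, 2023.
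\bibitem[Viviano et al.(2023)]{viviano} D.~Viviano, L.~Lei, G.~Imbens, B.~Karrer, O.~Schrijvers, and L.~Shi. Causal clustering: design of cluster experiments under network interference. arXiv:2310.14983, 2023.
\end{thebibliography}

\newpage\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Main Results}

\subsection{Auxiliary Lemmas}

The first two lemmas are standard tools for minimax lower bounds \citep[Chapter~2]{tsybakov}. The third is a Hoeffding decomposition. We write $\TV$ for total variation distance. Priors on the outcomes are always independent of the design.

\begin{lemma}\label{lem:test}
Fix a design and two priors on outcomes satisfying Assumption~\ref{ass}. Suppose $\tau=0$ under the first, and $\tau\ge\tau_0>0$ with probability at least $7/8$ under the second. If the two laws of the data are within total variation $1/2$, then every estimator has worst-case mean squared error at least $3\tau_0^2/64$.
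\end{lemma}

\begin{proof}
Let $P,P'$ be the two joint laws. We have $P(\hat\tau\ge\tau_0/2)+P'(\hat\tau<\tau_0/2)\ge1/2$. Intersecting the second event with $\{\tau\ge\tau_0\}$ leaves a sum of at least $3/8$. So under one of the priors, $|\hat\tau-\tau|\ge\tau_0/2$ with probability at least $3/16$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\boldsymbol\varepsilon$ have independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$. For every fixed vector $\mathbf e$, we have $\TV(\boldsymbol\varepsilon+\mathbf e,\boldsymbol\varepsilon)\le\frac\pi2\|\mathbf e\|_2$.
\end{lemma}

\begin{proof}
The square root $\varphi$ of the density is absolutely continuous on $\mathbb R$, and $\int(\varphi')^2=\pi^2/4$. Hence $\int(\varphi(u)-\varphi(u-e))^2du\le\pi^2e^2/4$. This squared Hellinger distance is subadditive over products, and its square root bounds total variation.
\end{proof}

\begin{lemma}\label{lem:var}
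Consider a mixed design with a fixed clustering. For each cluster $C$, let $\mathbf T_C\in\mathbb R^n$ have mean zero and depend only on the coins of $C$, including the individual coins of its units. Then
\[
\Var\Big(\sum_C\langle\mathbf T_C,\BFY\rangle\Big)\le2\sum_C\E\langle\mathbf T_C,\BFY\rangle^2 .
\]
\end{lemma}

\begin{proof}
By linearity, $\BFY=\E\BFY+\sum_C\mathbf F_C$, where $\mathbf F_C$ is centered and depends only on the coins of $C$. Put $X_{CC}=\langle\mathbf T_C,\E\BFY+\mathbf F_C\rangle$, and $X_{CC'}=\langle\mathbf T_C,\mathbf F_{C'}\rangle$ for $C\ne C'$. The latter has mean zero when averaged over the coins of either $C$ or $C'$. It is therefore orthogonal to every function that does not involve both clusters. Thus the variance equals
\[
\sum_C\Var(X_{CC})+\sum_{\{C,C'\}:\,C\ne C'}\E(X_{CC'}+X_{C'C})^2\le2\sum_{C,C'}\E X_{CC'}^2 .
\]
The same orthogonality gives $\sum_{C'}\E X_{CC'}^2=\E\langle\mathbf T_C,\BFY\rangle^2$.
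\end{proof}

For the mixed estimator with $\rho\ge1$, we have $\E T_i^2\le\rho^2/(q(1-q)\sigma^2)$. Lemma~\ref{lem:var}, the Cauchy--Schwarz inequality and $|Y_i|\le2$ then give
\begin{equation}\label{eq:condvar}
\Var(\hat\tau_m\mid\BFC)\le\frac{8\rho^2\sum_C|C|^2}{q(1-q)n^2\sigma^2}\le\frac{8\rho^2\max_C|C|}{q(1-q)\,n\sigma^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:green}}\label{apx:green}

\begin{proof}
Fix a $\delta$-invariant design. Write $Q=L/\Delta+I/m_s$ and $\mathcal G=\mathcal G_H(m_s)$. The graph $H$ has at most $N\Delta/2$ edges, so Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:energy}
\E[h^\top Qh]=\frac1\Delta\sum_{xy\in E(H)}\E(h_x-h_y)^2+\frac1{m_s}\sum_x\E h_x^2\le\frac{5N\sigma^2}{m_s}.
\end{equation}

We first define the priors. Let $g$ be a centered Gaussian vector with covariance $Q^{-1}/(16\mathcal G)$. Let $(\varepsilon_x)$ be independent of $g$ and distributed as in Lemma~\ref{lem:shift}. For $t\in[0,1]$ and $i\in B_x$, set
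\[
Y_i(\BFz)=\frac32+\frac{y_x}6,\qquad y_x=\tanh g_x+t\sech^2(g_x)\,h_x+\varepsilon_x .
\]
Units outside the blocks have outcome $3/2$. Since $|y_x|\le3$, Assumption~\ref{ass} holds with $\gamma=t/6$, with $\beta_i=t\sech^2(g_x)/(6s)$, and with $v_{ij}=\sech^2(g_x)/s$ for $j\in B_x\setminus\{i\}$. The TTE is
\[
\tau=\frac{t\nu}{6N}\sum_x\sech^2g_x\ge\frac{t\nu}6\Big(1-\frac1N\sum_xg_x^2\Big).
\]
The mean of $N^{-1}\sum_xg_x^2$ is $1/16$. By Markov's inequality, $\tau\ge t\nu/12$ with probability at least $7/8$. For $t=0$ we have $\tau=0$.

Next we compare the laws of the data. Let $P_t$ be the joint law of the design variables and $(y_x)$. Let $\tilde P_t$ be the same law with $y_x$ replaced by $\tanh(g_x+th_x)+\varepsilon_x$. Since $|\tanh''|\le1$, the two expressions differ by at most $t^2h_x^2/2$. Condition on $g$ and the design variables, and apply Lemma~\ref{lem:shift}. Using Jensen's inequality and $\E h_x^4\le\sigma^2$, we get
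\[
\TV(P_t,\tilde P_t)\le\frac\pi4t^2\sqrt{N\sigma^2}.
\]
Given the design variables, $\tilde P_t$ and $P_0$ arise by applying the same random map to $g+th$ and to $g$. The Kullback--Leibler divergence between these Gaussian vectors is $8t^2\mathcal G\,h^\top Qh$. By \eqref{eq:energy} and Pinsker's inequality,
\[
\TV(\tilde P_t,P_0)\le\sqrt{20\,t^2\mathcal GN\sigma^2/m_s}.
\]

Let $t^2$ be $1/320$ times the minimum in the theorem. Both distances are then at most $1/4$. Lemma~\ref{lem:test} bounds the risk below by $t^2\nu^2/3072$, and $320\cdot3072<10^6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}\label{apx:grid}

\begin{proof}
It suffices to treat one grid. Its Laplacian has the eigenvalues $\sum_{i=1}^D4\sin^2(\pi k_i/(2\ell))\ge4\|k\|_\infty^2/\ell^2$, for $k\in\{0,\dots,\ell-1\}^D$. For each $j\ge1$ there are $O(j^{D-1})$ indices with $\|k\|_\infty=j$. Hence
\[
\mathcal G_H(m)\le m\ell^{-D}+O(\Sigma),\qquad\Sigma=\ell^{-D}\sum_{j=1}^{\ell-1}j^{D-1}\min\{m,\ell^2/j^2\}.
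\]
For $D=1$, we have $\Sigma\le\ell^{-1}\int_0^\infty\min\{m,\ell^2/u^2\}\,du=2\sqrt m$. For $D=2$, the terms with $j\le\ell/\sqrt m$ contribute at most $1$. The others contribute at most $\sum_{\ell/\sqrt m<j<\ell}1/j\le1+\frac12\log m$. For $D\ge3$, we have $\Sigma\le\ell^{2-D}\sum_{j<\ell}j^{D-3}\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}\label{apx:known}

\begin{proof}
The skeleton of a $D$-dimensional network satisfies
\begin{equation}\label{eq:sizes}
\frac n{\kappa d}\le N=\ell^D\le\frac{\kappa n}d,\qquad\nu\ge\kappa^{-2},\qquad\frac m\kappa\le m_s\le m.
\end{equation}
Let $K$ be the least integer with $2^K\ge\min\{\sqrt m,\ell\}$. For a grid point $x$, let $[x]_k=2^k\lfloor x/2^k\rfloor$ coordinatewise. This map takes $N_k=\lceil\ell/2^k\rceil^D$ values. We have $N_k=O(N2^{-kD})$ for $k<K$, and $N_K=O(1+Nm^{-D/2})$.

Put $A=\sum_{0\le k<K}2^{k(2-D)/3}$, so that $A^3=O(\tilde\Phi_D(m))$. Let $a_k=2^{k(2-D)/3}/(2A)$ for $k<K$, and let $a_K=1/2$. Take independent variables $\varepsilon_{k,y}$ as in Lemma~\ref{lem:shift}. For $t\in[0,1]$ and $i\in B_x$, set
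\[
Y_i(\BFz)=\frac32+\frac14\Big(th_x+\sum_{k=0}^Ka_k\varepsilon_{k,[x]_k}\Big),
\]
and let all other outcomes be $3/2$. Since $\sum_ka_k\le1$, Assumption~\ref{ass} holds with the stated weights, and $\tau=t\nu/4$.

We have the telescoping sum $h_x=\sum_{k<K}(h_{[x]_k}-h_{[x]_{k+1}})+h_{[x]_K}$. So the outcomes with parameter $t$ are obtained from those with parameter $0$ by shifting the noise. For $k<K$, the shift of $\varepsilon_{k,y}$ is $t(h_y-h_{[y]_{k+1}})/a_k$. The shift of $\varepsilon_{K,y}$ is $2th_y$.

If $y=[x]_k$, then $y$ and $[y]_{k+1}$ are within grid distance $D2^k$. Lemma~\ref{lem:smooth} and Minkowski's inequality give $\E(h_y-h_{[y]_{k+1}})^2=O(4^k\sigma^2/m)$. Apply Lemma~\ref{lem:shift} conditionally on the design variables. The squared total variation distance between the two laws of the data is
\[
O(t^2\sigma^2)\Big(\frac Nm\sum_{k<K}\frac{2^{k(2-D)}}{a_k^2}+N_K\Big)=O(t^2\sigma^2)\Big(\frac{NA^3}m+1+Nm^{-D/2}\Big)=O(t^2)\Big(1+\frac{N\sigma^2\tilde\Phi_D(m)}m\Big).
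\]
Take $t^2$ to be a small constant times $\min\{1,m/(\tilde\Phi_D(m)N\sigma^2)\}$. Lemma~\ref{lem:test} and \eqref{eq:sizes} complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

\begin{proof}
Write $\lambda_r=1/(Jb_r)$. The quantity $\Gamma=Jr^{2-D}$ is the same for all $r\in\mathcal R$. We will use
\begin{equation}\label{eq:sums}
\lambda_r^2r^D=\frac{16D^2m}\Gamma,\qquad\sum_r\lambda_r^2b_r=O\Big(\frac m\Gamma\Big),\qquad\sum_r\lambda_r^2b_r^2r^D=O\Big(\frac m\Gamma\Big).
\end{equation}
The identity follows from the definition of $b_r$. The two bounds follow from it, since $r\ge1$ and $\sum_rb_r^2\le\sum_rb_r\le1/2$.

Let $o_j=\sum_i\theta_{ij}$ and $\bar o_j=\sum_i|\theta_{ij}|$. By \eqref{eq:row}, $\bar o_j\le d+1$ and $\sum_j\bar o_j\le n$. Hence $\sum_j\bar o_j^2\le2dn$. In this proof $\BFC$ includes the labels.

\emph{Step 1: the conditional mean.} We have $\E S_{r,a}=0$, $\E S_{r,a}^2=1/(q\sigma^2)$ and $\E[S_{r,a}z_j\mid\BFC]=\mathbf 1\{j\in C_{r,a}\}$. By \eqref{eq:contain}, $\bchi_{r,a}$ equals $1$ at every unit affected by $C_{r,a}$. Therefore
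\[
\E[\hat\tau_w\mid\BFC]=\frac1n\sum_jo_j\xi_j,
\]
where $\xi_j=\lambda_r$ if $j$ has a label of scale $r$, and $\xi_j=0$ if $j$ is free. The $\xi_j$ are independent, with $\E\xi_j=\sum_r\lambda_rb_r=1$ and $\E\xi_j^2=\sum_r\lambda_r^2b_r$. So $\hat\tau_w$ is unbiased, and \eqref{eq:sums} gives $\Var(\E[\hat\tau_w\mid\BFC])=O(dm/(\Gamma n))$.

\emph{Step 2: orthogonality across scales.} Each $\bchi_{r,a}$ has bounded entries and is supported on $O(dr^D)$ units. For fixed $r$, each unit lies in $O(1)$ of these supports. By the Cauchy--Schwarz inequality,
\[
\sum_a\langle\bchi_{r,a},\mathbf y\rangle^2=O(dr^D)\|\mathbf y\|_2^2\qquad\text{for all }\mathbf y\in\mathbb R^n.
\]
Let $U_r$ be the span of the vectors of scale $r$. Vectors in $U_r$ are constant on $r$-cubes. Unless $r$ is the largest scale, they also sum to zero on every $8r$-cube. Hence the spaces $U_r$ are mutually orthogonal. Apply the last bound to the projection of $\BFY$ on $U_r$, sum over $r$, and use \eqref{eq:sums} and $\|\BFY\|_2^2\le4n$. For every assignment, this gives
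\begin{equation}\label{eq:bessel}
\sum_{r,a}\lambda_r^2\langle\bchi_{r,a},\BFY\rangle^2=O(ndm/\Gamma).
\end{equation}

\emph{Step 3: the conditional variance.} Fix $(r,a)$ and condition on $\BFC$. Resample the coins of $C_{r,a}$, and call the new outcome vector $\BFY'$. It has the same conditional law as $\BFY$ and is independent of $S_{r,a}$. By \eqref{eq:contain},
\[
|\langle\bchi_{r,a},\BFY-\BFY'\rangle|\le X_{r,a}:=\sum_{j\in C_{r,a}}\bar o_j.
\]
Hence $\E[S_{r,a}^2\langle\bchi_{r,a},\BFY\rangle^2]\le2(\E\langle\bchi_{r,a},\BFY\rangle^2+\E X_{r,a}^2)/(q\sigma^2)$. By Lemma~\ref{lem:var},
\[
\E\Var(\hat\tau_w\mid\BFC)\le\frac4{qn^2\sigma^2}\sum_{r,a}\lambda_r^2\Big(\E\langle\bchi_{r,a},\BFY\rangle^2+\E X_{r,a}^2\Big).
\]
By \eqref{eq:row} and \eqref{eq:contain}, $\E X_{r,a}\le b_r|A_{r,a}|$. The labels are independent, so $\Var(X_{r,a})\le b_r\sum_j\bar o_j^2w_a(u_j/r)$. Since $\sum_a|A_{r,a}|^2=O(ndr^D)$, we get
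\[
\sum_a\E X_{r,a}^2=O(nd)\,(b_r^2r^D+b_r).
\]
Now \eqref{eq:sums} and \eqref{eq:bessel} give $\E\Var(\hat\tau_w\mid\BFC)=O(dm/(\Gamma n\sigma^2))$.

\emph{Step 4: the size of $\Gamma$.} It remains to show that $\Gamma=\Omega(\Phi_D(m))$. For $D\ge3$ we have $\Gamma=1$. The assumption on $n$ and \eqref{eq:sizes} give $\Lambda^D=\Omega(m/\Phi_D(m))$. For $D=1$ this yields $\Gamma=r_*=\Omega(\sqrt m)$. For $D=2$ it yields $r_*=\Omega(m^{1/4})$. Since also $r_*\ge1$, we get $\Gamma=1+\log_8r_*=\Omega(1+\log m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\begin{proof}
The Bernoulli design is weight-invariant, and the estimator $0$ has risk at most $1$ by \eqref{eq:row}. If the second term of the minimum is below $1$, then $n\ge dm/\Phi_D(m)$. In that case Lemma~\ref{lem:invariant} and Theorem~\ref{thm:upper} give the upper bound.

For $D\ne2$ the lower bound is Theorem~\ref{thm:known}. Let $D=2$. By \eqref{eq:sizes} and the assumption on $n$, we have $N\sigma^2\ge m^2/\kappa$. So Lemma~\ref{lem:grid} gives $\mathcal G_H(m_s)=O(\Phi_2(m))$. For the same reason, the second and third terms of the minimum in Theorem~\ref{thm:green} are $\Omega(m/(N\sigma^2))$. Hence $R(\delta)=\Omega(m/(\Phi_2(m)N\sigma^2))$. The result follows from $N\le\kappa n/d$.
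\end{proof}

\subsection{Proof of Theorem~\ref{thm:jw}}\label{apx:jw}

\begin{proof}
Every part that meets $V(E_k)$ contains an edge incident to $V(E_k)$. So the row sums of $M$ are at most $\bar Vd$, and $\rho=\lambda^*\le\bar Vd$. By \eqref{eq:condvar}, $\E\Var(\hat\tau_m\mid\BFC)=O(\bar V^3d^2/(n\sigma^2))$.

Let $I_k$ indicate that part $k$ is selected, and let $\vartheta_k=\sum_{ij\in E_k}(\theta_{ij}+\theta_{ji})$. The partition is proper, so an edge of $E_k$ is uncut exactly when $I_k=1$. By \eqref{eq:condmean}, $\E[\hat\tau_m\mid\BFC]$ is a constant plus $(\rho/n)\sum_k\vartheta_kI_k$. By \eqref{eq:row}, $|\vartheta_k|\le\bar V$ and $\sum_k|\vartheta_k|\le n$. Hence $\sum_k\vartheta_k^2\le\bar Vn$.

We now bound the covariance matrix of $(I_k)$. Its diagonal entries are at most $1/\rho$. If $k\ne l$ and $M_{kl}=1$, the entry is $-1/\rho^2$. Suppose $M_{kl}=0$, and put $\omega_{kl}=\sum_jM_{kj}M_{lj}\omega_j$. The clocks in the union of the $M$-neighborhoods of $k$ and $l$ have total rate $\rho(\omega_k+\omega_l)-\omega_{kl}$, which is at least $\rho\omega_k$. For both parts to be selected, the first of these clocks must be that of $k$ or $l$. By memorylessness, the other part is then selected with probability $1/\rho$. Thus
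\[
\E[I_kI_l]=\frac1\rho\cdot\frac{\omega_k+\omega_l}{\rho(\omega_k+\omega_l)-\omega_{kl}},\qquad
0\le\Cov(I_k,I_l)=\frac1{\rho^2}\cdot\frac{\omega_{kl}}{\rho(\omega_k+\omega_l)-\omega_{kl}}\le\frac{\omega_{kl}}{\rho^3\omega_k}.
\]
Moreover, $\sum_l\omega_{kl}\le\bar Vd\sum_jM_{kj}\omega_j=\bar Vd\rho\omega_k$. So each absolute row sum of the covariance matrix is at most $3\bar Vd/\rho^2$, and the same bound holds for its operator norm. We conclude that $\Var(\E[\hat\tau_m\mid\BFC])\le3\bar V^2d/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixed}}\label{apx:mixed}

\begin{proof}
The mixed estimator is unbiased, so Theorem~\ref{thm:main} gives the lower bound for $D\ne2$. For $D=2$, \eqref{eq:sizes} gives $\ell^2\ge d/\kappa$. Since $\ell^2$ is an integer, $\ell^2\ge s$, and Lemma~\ref{lem:plane} applies. The upper bound for $D\ge2$ is Theorem~\ref{thm:jw} with single edges as parts.

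For $D=1$, use Algorithm~\ref{alg} with $m=d$. Step 4 of Appendix~\ref{apx:upper} gives $r_*=\Theta(\sqrt d)$, so $\rho=2/b_{r_*}^2=O(1)$. Every cluster has $O(dr_*)$ units. By \eqref{eq:condvar}, $\E\Var(\hat\tau_m\mid\BFC)=O(d^{3/2}/(n\sigma^2))$.

By \eqref{eq:condmean}, it remains to bound the variance of $F=\sum_i\sum_{j\in\mathcal N_i}\theta_{ij}\mathbf 1\{c(i)=c(j)\}$. This is a function of independent variables: a label for each unit, and a pair of coins for each edge. The Efron--Stein inequality \citep[Theorem~3.1]{blm} states that $\Var F\le\frac12\sum_k\E(F-F^{(k)})^2$, where $F^{(k)}$ is obtained by resampling the $k$th variable.

Let $\eta_i=\sum_{j\in\mathcal N_i}(|\theta_{ij}|+|\theta_{ji}|)$. Then $\eta_i\le2d$ and $\sum_i\eta_i\le2n$. Resampling the label of $i$ only affects edges at $i$, so it changes $F$ by at most $\eta_i$. Resampling the coins of an edge $ij$ changes $F$ by at most $\eta_i+\eta_j$. It has no effect unless the edge is proposed in one of the two samples, which has probability at most $1/(2d)$. Therefore
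\[
\Var F\le\frac12\sum_i\eta_i^2+\frac1{4d}\sum_{ij\in E}(\eta_i+\eta_j)^2\le\sum_i\eta_i^2\le4nd,
\]
and $\Var(\E[\hat\tau_m\mid\BFC])=\rho^2\Var(F)/n^2=O(d/n)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rgg}}\label{apx:rgg}

\begin{proof}
Cover the region by a grid of squares of area $\mu=r_0/(8\pi)$. Two squares with a common side have joint diameter $\sqrt{5\mu}<\sqrt{r_0/\pi}$, so their points form a clique. Let $\ell=\lceil\sqrt{r_0}\rceil$, and group the squares into $\ell\times\ell$ patches. Since $n\ge r_0^3$, at least $n/(4\mu\ell^2)$ whole patches fit in the region.

Call a whole patch good if each of its squares contains at least $s=\lceil\mu/2\rceil$ points. By the Chernoff bound, a patch fails to be good with probability at most $\ell^2e^{-\mu/8}\le4r_0e^{-r_0/(64\pi)}$. By Markov's inequality, at least half of the patches are good with the stated probability.

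On this event, choose $s$ points from each square of each good patch. They form a skeleton that is a disjoint union of $\ell\times\ell$ grids, and adding edges to $G$ preserves it. It satisfies $n/(8\mu)\le N\le n/\mu$, $\nu\ge1/16$ and $r_0/(16\pi)\le s\le r_0\le\ell^2$. Also $N\sigma^2\ge r_0^2\ge s^2$. Theorem~\ref{thm:green} and Lemma~\ref{lem:grid} give the first claim, and Lemma~\ref{lem:plane} gives the second.
\end{proof}

\end{document}
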